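\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Jcl}{J^{\mathrm{cl}}}
\newcommand{\eps}{\varepsilon}

\title{Closed-loop Bounds of Higher Order for Value Iteration in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual closed-loop guarantees for approximate value iteration depend on the largest Bellman residual over the domain, and they depend on it linearly. This paper improves the continuous-time guarantee of Moreno-Mora and Streif in both respects. We first show, in their setting, that stability requires a residual bound only at the end points of the predicted trajectories. We then consider unconstrained control-affine problems with $C^k$ data, $k\geq3$, under stabilizability, cost and growth conditions, which are either analytic or have controllable linearizations along optimal trajectories. For any horizon, the end points then lie in a region where the optimal value function is $C^k$, even if it has kinks elsewhere. Errors outside this region are harmless below a fixed threshold. If the error inside it is small, the mean suboptimality is quadratic in a bound on that error and its gradient. For the same class, we construct a fitted value iteration on $O(h^{-n}\log(1/h))$ nodes whose stopping test is evaluated at the nodes only. For small $h$, and with the finite-horizon problems solved globally, $O(\log(1/h))$ iterations give a controller that is stabilizing on a prescribed sublevel set, with relative suboptimality $O(h^k)$ at every initial state and $O(h^{2k-2})$ in the mean. On an example with a kink, the earlier theorem cannot certify better than order $h$ for piecewise polynomials of any fixed degree on such grids. The constants in the higher-order bounds are not explicit.
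\end{abstract}

\section{Introduction}

Value iteration (VI) reduces an infinite-horizon optimal control problem to a sequence of short ones, each of which takes an approximation of the previous value as its terminal cost. The last approximation defines the controller. Its closed loop is commonly analyzed by relaxed dynamic programming \cite{lincoln,grune}: a Bellman residual that is a small fraction of the running cost yields stability and a cost close to the optimum. In discrete time, approximation errors are treated in \cite{heydari}, and stopping criteria for the exact iteration in \cite{granzotto}.

Moreno-Mora and Streif \cite{ms} carried this analysis over to continuous time. If the relative approximation error $c_e$ and the relative convergence tolerance $c_\delta$ satisfy $c_e+c_\delta<1$ on the whole domain, their sampled-data controller is stabilizing, and its cost exceeds the optimum by a factor of at most $(1+c_e)/(1-c_e-c_\delta)$. They point out two limitations. The factor is conservative: in their nonlinear study it equals $2.17$, against a measured $1.0063$. Also, the conditions concern all states but can be evaluated only at finitely many, and they leave guarantees from samples open.

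The factor in \cite{ms}, like the one obtained by Liu \cite{liu} from Hamilton--Jacobi--Bellman residuals, is of first order in the error. Both results also force the approximation to be uniformly close to the optimal value function. This function may have kinks even when the data are analytic, and a kink that crosses the cells of a grid limits the uniform accuracy to first order in the mesh size. Faster rates in the error of the terminal cost are known for linear-quadratic problems \cite{shi}, and Taylor approximations of the terminal cost near the equilibrium are analyzed in \cite{kunisch}. We know of no higher-order closed-loop bound for fitted VI that holds on a whole sublevel set in the presence of kinks.

This paper provides such bounds for the controller of \cite{ms}. Theorem~\ref{thm:stab} is an elementary extension of their theorem, in which the residual condition for stability is imposed only at end points. The remaining results concern smooth control-affine problems under Assumption~\ref{asm:smooth} below, and show what this extension gains. Theorem~\ref{thm:second} states that the terminal cost has to be accurate only on a set where the optimal value function is smooth, and that the mean loss is of second order in its $C^1$ error there. No genericity of the system is required. For terminal costs with bounded $k$th derivatives on that set, this improves the order $c=c_e+c_\delta$ of \cite{ms} to the sharp order $c^{2-2/k}$ in the mean. Theorem~\ref{thm:samples} gives a fitted iteration for which a test at finitely many nodes implies stability and a bound of order $k$ at every initial state of a sublevel set, once the mesh is fine enough.

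Several ingredients have precedents. Esteve and Zuazua \cite{esteve} showed, for uniformly space-independent Hamiltonians that are strictly convex, that the solution at a later time depends only on the values of the data on a certain set and on an inequality elsewhere. Smoothness along optimal trajectories is classically obtained by excluding conjugate points \cite{cs,cfs}; see \cite{barilari} for control-affine systems. Lemma~\ref{lem:reg} adapts this argument. Semiconcavity was used for $L^1$ error estimates in \cite{lin}, and high-order schemes with large time steps were studied in \cite{carlini}. The role of nonexpansive fits in VI goes back to \cite{ggordon}. Our fit is a Boolean sum of interpolants \cite{wgordon}, chosen to be of high order and almost nonexpansive.

\textit{Notation:} $\norm{\cdot}$ and $\norm{\cdot}_\infty$ are the Euclidean and maximum norms, and $\mathbf e_1,\dots,\mathbf e_n$ are the coordinate vectors. We write $x_u(t;x)$ for the state reached from $x$ under $u$, and $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ for the usual comparison classes \cite{khalil}. The positive constants $C$ and $a$ may change from line to line. They depend on the problem and on fixed design parameters, but not on the terminal cost, the state, the mesh size or the iteration index.

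\section{Problem Setup and Preliminaries}

Let $\dot x=f(x,u)$ with $x\in\R^n$, $u\in\R^m$, $f$ continuous and $f(0,0)=0$. Inputs are locally square integrable and are admitted as long as the solution, assumed unique, exists. The stage cost is $\ell(x,u)=Q(x)+u^\top Ru$ with $Q$ continuous and $R\succ0$, and $V_\infty(x)$ is the infimum of $\int_0^\infty\ell\,dt$ over the inputs from $x$.

\begin{asm}\label{asm:cost}
$Q(x)\geq\alpha(\norm{x})$ on $\R^n$ for some $\alpha\in\mathcal K_\infty$.
\end{asm}

\subsection*{Value iteration in continuous time}

Fix a horizon $T>0$. An \emph{arc} is a trajectory on $[0,T]$. We denote its initial state by $x$, its input by $u$, its end point by $y=x_u(T;x)$ and its cost by $L=\int_0^T\ell\,dt$. The Bellman operator is
\begin{equation}\label{eq:bellman}
\T W(x)\coloneqq\inf_u\,\{L+W(y)\},
\end{equation}
and $V_1\coloneqq\T0$. Approximate VI on a bounded domain $\Omega$ starts from $\hat V_0=0$ and sets $\hat V_{j+1}=\T\hat V_j+e_j$, where $e_j$ is the approximation error.

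Given a terminal cost $W$, select a minimizer of \eqref{eq:bellman} at each state, and let $L_W(x)$ be the cost of its arc. The controller $\kappa_W$ applies the minimizer at $x_q\coloneqq x(qT)$ on $[qT,(q+1)T)$, for $q=0,1,\dots$. We write $L_q\coloneqq L_W(x_q)$ and $\Jcl(x_0)\coloneqq\sum_qL_q$.

\begin{asm}\label{asm:V1}
$V_1(x)\geq\alpha_1(\norm{x})$ on $\Omega$ for some $\alpha_1\in\mathcal K$.
\end{asm}

We compare with \cite[Thm.~1]{ms}. It takes $W=\hat V_i$, bounded on $\Omega$ and continuous at the origin with $W(0)=0$, and assumes Assumptions~\ref{asm:cost} and~\ref{asm:V1}, the growth bound \eqref{eq:growth} below, and, on $\Omega$,
\begin{equation}\label{eq:old}
|\hat V_{i+1}-\hat V_i|\leq c_\delta L_W,\qquad|e_i|\leq c_eV_1,
\end{equation}
with $c\coloneqq c_e+c_\delta<1$. On a sublevel set of $W$ from which the minimizers end in $\Omega$, it gives asymptotic stability and $\Jcl\leq W/(1-c)$. Suppose also that $e_j\leq c_eV_1$ for $j<i$, and that the optimal trajectory from $x_0$ over $[0,iT]$ without terminal cost is in $\Omega$ at the intermediate sampling instants. Then $W(x_0)\leq(1+c_e)V_\infty(x_0)$ by \cite[Lem.~1]{ms}, which yields the factor $(1+c_e)/(1-c)$. Since $\Jcl\geq V_\infty$, these hypotheses imply
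\begin{equation}\label{eq:sandwich}
|W(x_0)-V_\infty(x_0)|\leq c\,V_\infty(x_0).
\end{equation}

\subsection*{Smooth control-affine problems}

The results after Theorem~\ref{thm:stab} hold for any fixed level $r>0$ under the next assumption.

\begin{asm}\label{asm:smooth}
Let $k\geq3$ and $f(x,u)=f_0(x)+G(x)u$.
\begin{enumerate}
\item[(i)] $f_0$, $G$ and $Q$ are $C^k$, $Q(0)=0$, $\nabla^2Q(0)\succ0$, and $(\partial_xf_0(0),G(0))$ is stabilizable.
\item[(ii)] For each $M$, the arcs with $L\leq M$ lie in a bounded set.
\item[(iii)] Either $f_0$, $G$ and $Q$ are real analytic, or the linearization along every optimal trajectory of cost at most $r$ is controllable on $[0,T]$.
\end{enumerate}
\end{asm}

By Assumption~\ref{asm:cost} and Gr\"onwall's inequality, (ii) holds when $f_0$ and $G$ grow at most linearly. The second alternative in (iii) holds, for example, when $G$ has rank $n$ everywhere. In this setting, we put
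\[
\bar V\coloneqq\min\{V_\infty,r\},\qquad\B\coloneqq\{V_\infty\leq r\},
\]
and take a cube $\Omega=[-b,b]^n$ that contains $\{V_1\leq r\}$. Let $P_\infty$ be the stabilizing Riccati solution for the linearization at the origin with weights $\frac12\nabla^2Q(0)$ and $R$. The extremals of the problem solve
\begin{equation}\label{eq:ham}
\begin{gathered}
\dot x=f(x,u),\qquad\dot p=-\nabla Q(x)-\partial_xf(x,u)^\top p,\\
2Ru+G(x)^\top p=0.
\end{gathered}
\end{equation}

\section{Main Results}

\subsection{Asymptotic stability}

After the first horizon, the sampled states of the closed loop are end points of minimizers. The summation argument of \cite{ms} can therefore start one step later.

\begin{thm}\label{thm:stab}
Let Assumptions~\ref{asm:cost} and~\ref{asm:V1} hold, let $W:\R^n\to\R$, and put $U\coloneqq\T W$. Let $\E\subseteq\B\subseteq\Omega$ be any sets such that minimizers exist from $\B$ and the selected ones end in $\E$. Suppose that their arcs lie in a compact set on which
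\begin{equation}\label{eq:growth}
\norm{f(x,u)}\leq L_f(\norm{x}+\norm{u})
\end{equation}
for all $u$. Suppose also that $|W|\leq\overline\alpha(\norm{\cdot})$ on $\E$ and $U\leq\overline\alpha(\norm{\cdot})$ on $\B\setminus\E$, for some $\overline\alpha\in\mathcal K$.

(a) If, for some $c_1\in[0,1)$,
\begin{equation}\label{eq:A}
U-W\leq c_1L_W\quad\text{on }\E,
\end{equation}
then $\kappa_W$ is asymptotically stabilizing on $\B$, that is, $\norm{x(t)}\leq\beta(\norm{x_0},t)$ with $\beta\in\mathcal{KL}$. Moreover,
\begin{equation}\label{eq:cost}
(1-c_1)\Jcl\leq U-c_1L_W\quad\text{on }\B.
\end{equation}

(b) Suppose in addition that $U\geq0$, that $\B$ is a neighborhood of the origin, and that, for some $r>0$ and $c_2\geq0$,
\begin{equation}\label{eq:B}
\min\{U,r\}\leq\T U+c_2V_1\quad\text{on }\{V_1<r\}\subseteq\Omega.
\end{equation}
Then $\Jcl\leq\frac{1+c_2}{1-c_1}V_\infty$ on $\B\cap\{U\leq r\}$.
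\end{thm}

For $\E=\B$ equal to the sublevel set of \cite{ms}, \eqref{eq:old} implies \eqref{eq:A} with $c_1=c$, and the right side of \eqref{eq:cost} is at most $W$. Thus (a), together with \cite[Lem.~1]{ms}, contains \cite[Thm.~1]{ms}. Part (b) is an alternative to that lemma which involves neither earlier errors nor unknown optimal trajectories.

\begin{proof}
\textit{Decrease.} For $q\geq1$ we have $x_q\in\E$, so
\[
W(x_{q+1})=U(x_q)-L_q\leq W(x_q)-(1-c_1)L_q.
\]
Since $W$ is bounded on $\E$, the $L_q$ are summable. From $\alpha_1(\norm{x_q})\leq L_q$ we get $x_q\to0$ and $W(x_q)\to0$. Hence $(1-c_1)\sum_{q\geq1}L_q\leq W(x_1)=U(x_0)-L_0$, which is \eqref{eq:cost}. In particular, $(1-c_1)\Jcl\leq\overline\alpha(\norm{\cdot})$ on $\B$.

\textit{Stability.} As in \cite{ms}, \eqref{eq:growth} and Gr\"onwall's inequality give, on the $q$th horizon,
\[
\norm{x(t)}\leq e^{L_fT}\Bigl(\norm{x_q}+L_f\sqrt{TL_q/\lambda_{\min}(R)}\Bigr).
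\]
If one sampled state is small, so is the remaining cost, and hence so are all later sampled states and the whole later trajectory. Among the first $N$ sampled states, one satisfies $\alpha_1(\norm{x_q})\leq\Jcl(x_0)/N$, and $\Jcl$ is bounded on $\B$. The origin is therefore stable and uniformly attractive on $\B$, which gives the $\mathcal{KL}$ estimate \cite[Lem.~4.5]{khalil}.

\textit{Suboptimality.} Let $\bar U\coloneqq\min\{U,r\}$. Every arc satisfies
\[
\bar U(x)\leq(1+c_2)L+\bar U(y).
\]
This is immediate if $U(y)\geq r$ or $V_1(x)\geq r$, and follows from \eqref{eq:B} otherwise. Along any trajectory of finite cost, $V_1$ tends to zero at the sampling instants, so these states eventually lie in $\Omega$ and tend to the origin. By \eqref{eq:A} and \eqref{eq:cost}, $U\leq\overline\alpha(\norm{\cdot})/(1-c_1)$ on $\B$, so $\bar U$ tends to zero along them. Summation gives $\bar U\leq(1+c_2)V_\infty$, and \eqref{eq:cost} completes the proof.
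\end{proof}

\subsection{Regularity at the end points}

From here on, Assumptions~\ref{asm:cost} and~\ref{asm:smooth} are in force and $\B=\{V_\infty\leq r\}$. We first collect some basic facts.

\begin{lem}\label{lem:basic}
(i) Every sequence of arcs of bounded cost has a subsequence that converges to an arc, uniformly in the state and weakly in the input. The cost is lower semicontinuous along it. If the costs converge to that of the limit, the inputs converge in $L^2$.

(ii) For each $M$, arcs with $L\leq M$ satisfy $\max_t\norm{x(t)}^2+\norm{u}_{L^2}^2\leq CL$.

(iii) $V_\infty$ is $C^k$ near the origin, with Hessian $2P_\infty$ at $0$. Optimal inputs exist from $\B$, $\bar V$ is continuous, and $\bar V=\min\{\T\bar V,r\}$.

(iv) There is $\gamma>0$ such that $\bar V(y)\leq\gamma L$ for every arc, and
\[
\min\{V_1,r\}\leq\bar V\leq(1+\gamma)\min\{V_1,r\}.
\]
Both $\bar V$ and $\min\{V_1,r\}$ lie between positive multiples of $\min\{\norm{x}^2,1\}$.
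\end{lem}

\begin{proof}
The arcs in (i) and (ii) stay in a bounded set, on which $Q(x)\geq a\norm{x}^2$ and \eqref{eq:growth} hold. The squared $H^1$ norm of the state is thus at most $CL$. This gives (ii) and the subsequence in (i). The limit is an arc because $f$ is affine in $u$, and the rest of (i) follows from $R\succ0$.

System \eqref{eq:ham} is $C^{k-1}$ and hyperbolic at the origin. Its local stable manifold is the graph of $\nabla\mathcal V$, where $\mathcal V$ is a $C^k$ solution of the Hamilton--Jacobi--Bellman equation with $\mathcal V(0)=0$, $\nabla^2\mathcal V(0)=2P_\infty$ and a locally exponentially stabilizing feedback \cite{lukes,vds}. By (ii), trajectories of small cost stay near the origin and tend to it. Completing the square along them shows that $V_\infty=\mathcal V$ near the origin.

Applying (i) on successive horizons with a diagonal argument gives optimal inputs and lower semicontinuity of $V_\infty$. For upper semicontinuity at a state of finite value, apply its optimal input from nearby states until they enter the region where $V_\infty=\mathcal V$. Dynamic programming gives $\T\bar V=\min\{V_\infty,V_1+r\}$, which completes (iii).

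By (iii), $\bar V\leq C\min\{\norm{x}^2,1\}$. We obtain $\bar V(y)\leq\gamma L$ from (ii) if $L\leq1$, and from $\bar V\leq r$ otherwise. Then $\bar V(x)\leq L+\bar V(y)\leq(1+\gamma)L$. Finally, $V_1\leq V_\infty$, and $V_1\geq a\min\{\norm{x}^2,1\}$ by (ii).
\end{proof}

Every arc satisfies $L+\bar V(y)\geq\bar V(x)$. We call it \emph{$s$-optimal} if $L+\bar V(y)\leq\bar V(x)+s$.

\begin{lem}\label{lem:reg}
There is $\eta_0>0$ such that the end points of the $\eta_0$-optimal arcs form a compact set $\E$, on a neighborhood of which $V_\infty$ is $C^k$ and smaller than $r$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}, the sets of end points of $s$-optimal arcs are compact, and they decrease to the set for $s=0$ as $s\downarrow0$. It is thus enough to show that $V_\infty$ is $C^k$ and smaller than $r$ near the end point $y$ of a $0$-optimal arc $(x,u)$.

If $\bar V(y)=r$, then $L=0$ and $y=0$, a contradiction. Hence $V_\infty<r$ near $y$, and $V_\infty(x)=L+V_\infty(y)\leq r$. We place this arc on $[-T,0]$. Followed by any optimal input from $y$, it gives an optimal trajectory from $x$.

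\textit{Uniqueness.} An optimal trajectory eventually enters the region where $V_\infty=\mathcal V$. On every long enough interval, it therefore solves a free-end-point problem with a locally $C^k$ terminal cost, and so it satisfies \eqref{eq:ham}. Take two optimal continuations of the arc. For analytic data, both inputs are analytic in time and agree on $[-T,0]$, so they coincide. Otherwise, the difference $\pi$ of the two costates satisfies
\begin{equation}\label{eq:abn}
\dot\pi=-(\partial_xf)^\top\pi,\qquad G^\top\pi=0\quad\text{on }[-T,0].
\end{equation}
Controllability forces $\pi=0$, and the continuations coincide by uniqueness for \eqref{eq:ham}. Let $w^*$ be the unique optimal input from $y$.

\textit{Nondegeneracy.} Choose a multiple $S$ of $T$ such that $x_{w^*}(S;y)$ lies in an open set on which $\bar V=\mathcal V$. For $w\in L^2(0,S)$, put
\[
\Phi(z,w)\coloneqq\int_0^S\ell\,dt+\bar V\bigl(x_w(S;z)\bigr).
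\]
Since $f$ is affine in the input, $\Phi$ is $C^k$ near $(y,w^*)$. Let $\Psi$ be the corresponding cost of inputs on $[-T,S]$ from $x$. It is minimized by the concatenation of $u$ and $w^*$, so its Hessian there is positive semidefinite and acts by
\[
\nabla^2\Psi\,\omega=2R\omega+\partial_x(G^\top p)\,\delta x+G^\top\delta p.
\]
Here $(\delta x,\delta p)$ solves the linearized state and adjoint equations driven by $\omega$, with $\delta x(-T)=0$. The map $\omega\mapsto(\delta x,\delta p)$ is bounded into $H^1$. Hence $\nabla^2\Psi$, and its compression $\nabla_w^2\Phi(y,w^*)$ to $[0,S]$, equal $2R$ plus a compact operator.

Let $\omega$ be in the kernel of $\nabla_w^2\Phi(y,w^*)$, extended by zero to $[-T,0]$. The semidefinite form $\nabla^2\Psi$ vanishes at $\omega$, so $\nabla^2\Psi\,\omega=0$. Solving this equation for $\omega$ shows that $(\delta x,\delta p)$ solves the linearization of \eqref{eq:ham} on $[-T,S]$. For analytic data, $\omega$ is then analytic and hence zero. Otherwise, $\delta x=0$ on $[-T,0]$ and $\delta p$ satisfies \eqref{eq:abn}. Thus $(\delta x,\delta p)$ vanishes there, hence everywhere, and again $\omega=0$. By the Fredholm alternative, $\nabla_w^2\Phi(y,w^*)$ is invertible.

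\textit{Smoothness.} For $z$ near $y$, $V_\infty(z)=\min_w\Phi(z,w)$. Let $z\to y$. By Lemma~\ref{lem:basic} and uniqueness, the minimizers converge weakly to $w^*$. Their running costs also converge, so they converge in $L^2$. They therefore agree with the $C^{k-1}$ branch $w(z)$ of critical points given by the implicit function theorem. Thus $\nabla V_\infty(z)=\nabla_z\Phi(z,w(z))$ is $C^{k-1}$.
\end{proof}

We fix $\eta_0$ and $\E$ from Lemma~\ref{lem:reg}, and note that $0\in\E$. Let $\Nb$ be the union of the open balls of radius $\rho$ centered in $\E$. We choose $\rho>0$ so small that $V_\infty$ is $C^k$ and smaller than $r$ near the closure of $\Nb$. Finally, put
\[
\lambda\coloneqq\gamma/(1+\gamma),\qquad\eta\coloneqq(1-\lambda)\eta_0/2.
\]

\subsection{Second-order suboptimality}

We measure the error of a terminal cost by the conditions
\begin{equation}\label{eq:err}
\begin{aligned}
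|W-\bar V|&\leq\eps\bar V&&\text{on }\Nb,\\
W&\geq(1-\eps)\bar V-\eta&&\text{on }\R^n.
\end{aligned}
\end{equation}
Outside $\Nb$, they allow any overestimate, and an underestimate of fixed size $\eta$. The next lemma shows that one Bellman step removes these errors. Its contraction factor is that of \cite{lincoln}.

\begin{lem}\label{lem:step}
Let \eqref{eq:err} hold with $\eps\in[0,1]$, and let $U=\T W$. Then $U\geq(1-\lambda\eps)\bar V$ on $\R^n$ and $U\leq(1+\lambda\eps)\bar V$ on $\B$. In particular,
\begin{equation}\label{eq:step}
|\min\{U,r\}-\bar V|\leq\lambda\eps\bar V\quad\text{on }\R^n.
\end{equation}
If $2\eps r<\eta$, every minimizer of \eqref{eq:bellman} from $\B$ is $\eta_0$-optimal.
\end{lem}

\begin{proof}
Every arc satisfies $\bar V(y)\leq\lambda(L+\bar V(y))$, and hence
\[
L+(1-\eps)\bar V(y)\geq(1-\lambda\eps)\bigl(L+\bar V(y)\bigr).
\]
An $\eta_0$-optimal arc ends in $\Nb$, so $L+W(y)\geq(1-\lambda\eps)\bar V(x)$. Any other arc satisfies
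\begin{equation}\label{eq:gap}
\begin{aligned}
L+W(y)&\geq(1-\lambda\eps)(\bar V(x)+\eta_0)-\eta\\
&\geq(1-\lambda\eps)\bar V(x)+\eta.
\end{aligned}
\end{equation}
For $x\in\B$, the first arc of an optimal trajectory gives $U(x)\leq\bar V(x)+\eps\bar V(y)\leq(1+\lambda\eps)\bar V(x)$. Comparing this with \eqref{eq:gap} proves the last claim.
\end{proof}

\begin{thm}\label{thm:second}
Under Assumptions~\ref{asm:cost} and~\ref{asm:smooth}, there are $\eps_0,C>0$ such that the following holds for every continuous $W$ that satisfies \eqref{eq:err} with $\eps\leq\eps_0$, and for every selection of minimizers.

(a) Both parts of Theorem~\ref{thm:stab} apply with $c_1=c_2=2(1+\gamma)\eps$. The controller $\kappa_W$ is asymptotically stabilizing on $\B$, and $\Jcl\leq(1+C\eps)V_\infty$ on $\B$.

(b) Suppose also that $W$ is locally Lipschitz on $\Nb$ and that, for some $\sigma\geq\eps$,
\begin{equation}\label{eq:grad}
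\norm{\nabla(W-V_\infty)(y)}\leq\sigma\norm{y}\quad\text{for a.e. }y\in\Nb.
\end{equation}
Then $\Jcl\leq(1+\theta)V_\infty$ on $\B$, with a measurable $\theta\geq0$ such that
\begin{equation}\label{eq:mean}
\sup_{\E}\theta\leq C\sigma^2,\qquad\int_{\B}\theta\,dx\leq C\sigma^2.
\end{equation}
\end{thm}

A $C^k$ terminal cost can thus be exactly optimal for any horizon, whatever the kinks of $V_\infty$. Indeed, let $\phi$ be a smooth cutoff equal to one on $\Nb$ and supported in the neighborhood of Lemma~\ref{lem:reg}. Then $W=\phi\bar V+(1-\phi)r$ satisfies \eqref{eq:err} with $\eps=0$.

\begin{proof}
\textit{First-order bound.} Minimizers exist by Lemma~\ref{lem:basic}(i), and those from $\B$ end in $\E$ by Lemma~\ref{lem:step}. The latter lemma also gives $U\geq0$ and $U-W\leq2\eps\bar V$ on $\E$. Moreover, $\T U\geq(1-\eps)\bar V$, so $\min\{U,r\}-\T U\leq2\eps\bar V$. Since $\bar V\leq(1+\gamma)V_1$, \eqref{eq:A} and \eqref{eq:B} hold. The other hypotheses of Theorem~\ref{thm:stab} follow from Lemma~\ref{lem:basic}. Now \eqref{eq:cost} and $U\leq(1+\eps)V_\infty$ prove (a).

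If $\sigma=0$, or if $\sigma$ exceeds a fixed constant, (b) follows from (a). We may therefore take $\sigma>0$ small.

\textit{Excess of one horizon.} Let $x\in\B\setminus\{0\}$. Let $u$ be the selected minimizer and $u^*$ an optimal input, with end points $y,y^*\in\E$. Define $D\coloneqq W-V_\infty$ on $\Nb$ and
\[
\Gamma(x)\coloneqq L_W(x)+V_\infty(y)-V_\infty(x)\geq0,
\]
so that $\Jcl(x_0)-V_\infty(x_0)=\sum_q\Gamma(x_q)$. By (a) and Lemma~\ref{lem:basic}(ii), $\norm{y},\norm{y^*}\leq C\norm{x}$. Minimality of $u$ gives
\begin{equation}\label{eq:ex1}
\Gamma(x)\leq D(y^*)-D(y)\leq C\sigma\norm{x}\norm{y-y^*}.
\end{equation}
For the second inequality, use \eqref{eq:grad} if $\norm{y-y^*}<\rho$, and $|D|\leq\sigma V_\infty$ otherwise.

\textit{Costates.} Let $\Phi(z,w)$ now denote the cost over one horizon with terminal cost $V_\infty$. Along the arc of $u$, let $p$ solve the adjoint equation in \eqref{eq:ham} with $p(T)=\nabla V_\infty(y)$. Then $\nabla_z\Phi(x,u)=p(0)$ and $\nabla_w\Phi(x,u)=2Ru+G^\top p$. Since $u$ minimizes $\Phi(x,w)+D(x_w(T;x))$, \eqref{eq:grad} gives
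\[
\norm{2Ru+G^\top p}_{L^2}\leq C\sigma\norm{x}.
\]
For $u^*$ and its costate $p^*$, this expression vanishes. The states and costates are uniformly bounded. Both pairs thus solve \eqref{eq:ham}, the first up to a perturbation of $L^2$ norm at most $C\sigma\norm{x}$. With $\pi\coloneqq p(0)-p^*(0)$, Gr\"onwall's inequality yields $\norm{y-y^*}\leq C(\norm{\pi}+\sigma\norm{x})$. By \eqref{eq:ex1}, there is a fixed $C_1$ with
\begin{equation}\label{eq:ex2}
\Gamma(x)\leq C_1\sigma\norm{x}\bigl(\norm{\pi}+\sigma\norm{x}\bigr).
\end{equation}

\textit{Second differences.} There is a fixed $s_0\in(0,\rho/2)$ such that, for $\norm{z}\leq s_0$, the inputs $u$ and $u^*$ applied from $x+z$ end in $\Nb$, and $\Phi$ has uniformly bounded second derivatives in $z$. As $\bar V\leq\Phi$, we obtain
\begin{align}
\bar V(x+z)&\leq\bar V(x)+\Gamma(x)+p(0)^\top z+C\norm{z}^2,\notag\\
\bar V(x+z)&\leq\bar V(x)+p^*(0)^\top z+C\norm{z}^2.\label{eq:semi}
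\end{align}
For $0<s\leq s_0$, put
\[
\Delta_s(x)\coloneqq\sum_{l=1}^n\bigl(2\bar V(x)-\bar V(x+s\mathbf e_l)-\bar V(x-s\mathbf e_l)\bigr).
\]
Add the first inequality at $z$ to the second at $-z$, where $z=\pm s\mathbf e_l$ is chosen so that $\pi^\top z=-s|\pi_l|$. Summing over $l$ gives
\[
s\norm{\pi}\leq n\Gamma(x)+\Delta_s(x)+Cs^2.
\]
If $s\geq2nC_1\sigma\norm{x}$, then \eqref{eq:ex2} implies $\Gamma(x)\leq s\norm{\pi}/(2n)+Cs^2$. Combining the two bounds,
\begin{equation}\label{eq:ex3}
\Gamma(x)\leq\Delta_s(x)/n+Cs^2.
\end{equation}

\textit{Summation.} If $x\in\E$ or $\norm{x}<\rho/2$, then $\Delta_s(x)\leq Cs^2$. Taking $s=2nC_1\sigma\norm{x}$ gives $\Gamma(x)\leq C\sigma^2\norm{x}^2\leq C\sigma^2L_W(x)$. This covers all $x_q$ with $q\geq1$, and their total contribution is at most $C\sigma^2\Jcl(x_0)\leq C\sigma^2V_\infty(x_0)$. It also covers $x_0$ in these two sets, where we take $\theta=C\sigma^2$.

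On the rest of $\B$, $V_\infty\geq a$. There we use the single value $s=2nC_1\sigma\max_{\B}\norm{x}$ and set $\theta=C\sigma^2+(\Delta_s/n+Cs^2)/a$.

It remains to integrate $\Delta_s$. The function $\bar V-r$ has compact support, so $\int_{\R^n}\Delta_s\,dx=0$, and $\Delta_s$ vanishes outside a fixed bounded set. Outside $\B$, $\bar V$ takes its maximal value $r$, so $\Delta_s\geq0$ there. Hence $\int_{\B}\Delta_s\,dx\leq0$, which proves \eqref{eq:mean}.
\end{proof}

The gradient condition can be traded for a bound on higher derivatives.

\begin{crl}\label{crl:value}
Let Assumptions~\ref{asm:cost} and~\ref{asm:smooth} hold, and fix $M>0$. Let $W$ be continuous, with $W\geq(1-c)\bar V$ on $\R^n$. On $\Nb$, let $W$ be $C^k$ with $W\leq(1+c)V_\infty$ and $\norm{\nabla^kW}\leq M$. For all sufficiently small $c$, the conclusion of Theorem~\ref{thm:second}(b) holds with $\sigma^2=Cc^{2-2/k}$.
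\end{crl}

By \eqref{eq:sandwich}, the two value bounds hold with $c=c_e+c_\delta$ whenever the suboptimality bound of \cite{ms} applies throughout a sublevel set that contains $\B$ and outside which $W\geq r$.

\begin{proof}
The case $c=0$ is Theorem~\ref{thm:second}(a). For small $c>0$, each $y\in\Nb\setminus\{0\}$ lies in a ball of radius $t=c^{1/k}\norm{y}$ contained in $\Nb$. On it, $D=W-V_\infty$ satisfies $|D|\leq Cc\norm{y}^2$ and differs by at most $Ct^k$ from its Taylor polynomial of degree $k-1$ at $y$. Markov's inequality for this polynomial gives
\[
\norm{\nabla D(y)}\leq C\bigl(c\norm{y}^2+t^k\bigr)/t\leq Cc^{1-1/k}\norm{y}.
\]
Thus \eqref{eq:err} holds with $\eps=c$, and \eqref{eq:grad} with $\sigma=Cc^{1-1/k}$.
\end{proof}

\subsection{Guarantees from finitely many samples}

We now construct an iteration that attains \eqref{eq:err} and \eqref{eq:grad} without knowledge of $\Nb$ or of the kinks. The fit must be of high order, yet amplify errors by less than $1/\lambda$.

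Let $K$ be a multiple of $k-1$. Divide a cube into $K^n$ equal subcubes, and call their vertices nodes. Let $I$ be piecewise multilinear interpolation at the nodes. Let $P$ be tensor-product Lagrange interpolation of degree $k-1$ in each variable, at the $k^n$ equispaced nodes of the cube. For nodal data $v$, the local fit is
\begin{equation}\label{eq:local}
Iv+(Pv-IPv).
\end{equation}
It reproduces polynomials of degree less than $k$, and it is continuous across common faces of equal cubes. On the unit cube, $\norm{\nabla^2Pv}\leq C_{n,k}\max|v|$, so $|Pv-IPv|\leq C'_{n,k}K^{-2}\max|v|$. By scaling, the operator norm of \eqref{eq:local} in the maximum norm is, on any cube, at most
\[
\Lambda\coloneqq1+C'_{n,k}K^{-2}.
\]

To keep the errors relative to the cost, we refine toward the origin. Let $1/h$ be an even integer and $l_h\coloneqq\lceil k\log_2(1/h)\rceil$. For $0\leq l<l_h$, tile the shell
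\[
2^{-l-1}b\leq\norm{x}_\infty\leq2^{1-l}b
\]
by cubes of side $2^{-l}bh$, and let $\Pi_lv$ be given by \eqref{eq:local} on each of them. The set $Z$ of all nodes has $O(h^{-n}\log(1/h))$ elements.

Let $\chi$ equal one on $[-1,1]$, zero outside $[-2,2]$, and be linear in between. Let $\chi_l(x)$ be the product of $\chi(2^l\xi/b)$ over the coordinates $\xi$ of $x$. The global fit is
\[
\Pi v\coloneqq(1-\chi_0)r+\sum_{l=0}^{l_h-1}(\chi_l-\chi_{l+1})\Pi_lv+\chi_{l_h}x^\top P_\infty x.
\]
The weights are nonnegative and sum to one, and $\chi_l-\chi_{l+1}$ is supported in the $l$th shell. The function $\Pi v$ is continuous and piecewise polynomial.

Starting from $\hat V_0=0$, compute values $v_{j+1}$ on $Z$ with
\begin{equation}\label{eq:solve}
|v_{j+1}-\min\{\T\hat V_j,r\}|\leq h^k\min\{V_1,r\},
\end{equation}
and set $\hat V_{j+1}\coloneqq\Pi v_{j+1}$. The right side of \eqref{eq:solve} allows for solver errors. The stopping test uses the computed number
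\[
\delta_i\coloneqq\max_{z\in Z}|v_{i+1}(z)-v_i(z)|/v_1(z).
\]

\begin{thm}\label{thm:samples}
Let Assumptions~\ref{asm:cost} and~\ref{asm:smooth} hold, and fix $K$ so large that $\Lambda\lambda<1$. There are $h_0,\delta_0,C>0$ and $\lambda_1\in(0,1)$ such that, for all $h\leq h_0$ and $i\geq1$,
\begin{equation}\label{eq:term}
\delta_i\leq C(h^k+\lambda_1^i).
\end{equation}
Whenever $\delta_i\leq\delta_0$, Theorem~\ref{thm:second} applies to $W=\hat V_i$. The controller $\kappa_W$ is asymptotically stabilizing on $\B$, and
\[
\Jcl\leq\bigl(1+C(h^k+\delta_i)\bigr)V_\infty\quad\text{on }\B.
\]
Moreover, $\Jcl\leq(1+\theta)V_\infty$ on $\B$, where $\theta\geq0$ and
\[
\int_{\B}\theta\,dx\leq C\bigl(h^{k-1}+\delta_i/h\bigr)^2.
\]
\end{thm}

Consequently, a relative suboptimality $\zeta$ at every state of $\B$ requires $O(\zeta^{-n/k}\log^2(1/\zeta))$ offline problems of horizon $T$. In the mean, $O(\zeta^{-n/(2k-2)}\log^2(1/\zeta))$ suffice.

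\begin{proof}
\textit{Fitting error.} A cube of the mesh that contains $y$ has diameter at most $2\sqrt n\,h\norm{y}$. For all $z$ in it,
\[
|\bar V(z)-\bar V(y)|\leq\omega_h\bar V(y),
\]
where $\omega_h\to0$ as $h\to0$, uniformly over the mesh. Near the origin, this follows from $\norm{\nabla\bar V}\leq C\norm{x}$ and $\bar V\geq a\norm{x}^2$. Elsewhere, $\bar V$ is uniformly continuous and bounded away from zero.

Put $d_j\coloneqq\max_Z|v_j-\bar V|/\bar V$. On the $l$th shell,
\begin{align*}
|\Pi_lv_j-\Pi_l\bar V|&\leq\Lambda(1+\omega_h)d_j\bar V,\\
|\Pi_l\bar V-\bar V|&\leq\Lambda\omega_h\bar V,
\end{align*}
the latter because constants are reproduced. For small $h$, $\bar V$ has bounded $k$th derivatives on all cubes that meet $\Nb$. On these cubes, comparison with a Taylor polynomial improves the second bound to $C(h\norm{y})^k\leq Ch^k\bar V(y)$.

On the support of $\chi_{l_h}$, we have $\norm{y}\leq Ch^k$, so $|y^\top P_\infty y-\bar V(y)|\leq C\norm{y}^3\leq Ch^k\bar V(y)$. On the support of $1-\chi_0$, $\bar V=r$. Take $h$ so small that $\Lambda\omega_hr\leq\eta$. As $\hat V_j$ is a convex combination of these approximations, it satisfies \eqref{eq:err} with
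\[
\eps_j\coloneqq\Lambda(1+\omega_h)d_j+C_2h^k
\]
for a fixed $C_2$.

\textit{Contraction.} Choose $\lambda_1\in(\Lambda\lambda,1)$, and $h$ so small that $\Lambda(1+\omega_h)\lambda\leq\lambda_1$. The function $\hat V_0=0$ satisfies \eqref{eq:err} with $\eps=1$, which we use in place of $\eps_j$ for $j=0$. If $\eps_j\leq1$, then \eqref{eq:step} and \eqref{eq:solve} give $d_{j+1}\leq\lambda\eps_j+h^k$. Hence $\eps_{j+1}\leq\lambda_1+Ch^k\leq1$ for small $h$. By induction, $d_1\leq\lambda+h^k$ and
\begin{equation}\label{eq:rec}
d_{j+1}\leq\lambda_1d_j+Ch^k,\qquad j\geq1.
\end{equation}
By Lemma~\ref{lem:basic}(iv) and \eqref{eq:solve}, $a\bar V\leq v_1\leq2\bar V$ on $Z$. Thus $\delta_i\leq C(d_i+d_{i+1})$, and \eqref{eq:term} follows from \eqref{eq:rec}. Conversely, $d_i\leq d_{i+1}+2\delta_i$, so \eqref{eq:rec} gives $d_i\leq C(h^k+\delta_i)$. Therefore $\hat V_i$ satisfies \eqref{eq:err} with $\eps=C(h^k+\delta_i)$, which is below the threshold of Theorem~\ref{thm:second} if $h_0$ and $\delta_0$ are small.

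\textit{Gradient error.} Let $y\in\Nb$ be interior to a subcube of level $l$, whose side is comparable to $h\norm{y}$. Let $\tau_y$ be the Taylor polynomial of $\bar V$ of degree $k-1$ at $y$. On the subcube, $\Pi_lv_i-\tau_y$ is a polynomial of fixed degree, bounded by $C\eps\norm{y}^2$. Markov's inequality gives
\[
\norm{\nabla(\Pi_lv_i-\bar V)(y)}\leq C(\eps/h)\norm{y}.
\]
On the support of $\chi_{l_h}$, the quadratic term has gradient error at most $C\norm{y}^2\leq Ch^k\norm{y}$. At most three weights are active at $y$. Their gradients are at most $C/\norm{y}$, and they multiply errors of size at most $C\eps\norm{y}^2$. Hence \eqref{eq:grad} holds with $\sigma=C\eps/h$, and Theorem~\ref{thm:second} gives the remaining claims.
\end{proof}

\begin{rem}
The number $\delta_i$ is computed from the data, but $h_0$, $\delta_0$ and $C$ are obtained by compactness. They depend on $T$ and $r$, as does the required $K$. Theorem~\ref{thm:samples} is therefore a rate statement and does not supply a numerical certificate for a given mesh. It also presumes that the finite-horizon problems are solved globally, offline to the accuracy \eqref{eq:solve} and online exactly.
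\end{rem}

\section{Examples}

\subsection{The linear-quadratic case}

The exponent in Corollary~\ref{crl:value} cannot be improved. Let $\dot x=u$ and $\ell=x^2+u^2$, so that $V_\infty=x^2$. Take $W=x^2+D$ with
\[
D(y)=c\,\phi(y)\sin(c^{-1/k}y),
\]
where $\phi\not\equiv0$ is smooth, $0\leq\phi(y)\leq y^2$, and $\phi$ is supported in $(0,e^{-T}\sqrt r)$. The hypotheses of the corollary hold with $M$ independent of $c$.

The excess of an arc is $\int_0^T(u+x)^2dt$. For a given end point, its minimum is $\nu(y-e^{-T}x)^2$ with $\nu=2/(1-e^{-2T})$. The controller therefore chooses $y$ with
\[
x=e^T\Bigl(y+\frac{D'(y)}{2\nu}\Bigr),\qquad\Gamma(x)=\frac{D'(y)^2}{4\nu}.
\]
Since $k\geq3$, $D''\to0$ uniformly as $c\to0$, so $dx/dy\geq e^T/2$ for small $c$. It follows that
\[
\int_{\B}\Bigl(\frac{\Jcl}{V_\infty}-1\Bigr)dx\geq a\int D'(y)^2\,dy\geq a\,c^{2-2/k}.
\]
Here $\sigma$ is of order $c^{1-1/k}$, so the exponent two in \eqref{eq:mean} is sharp as well.

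\subsection{A nonlinear problem with a kink}

Let $\dot x=u\in\R^2$, $R=I$, $x^\circ=(1,1)$, and
\[
Q(x)=\norm{x}^2\bigl(1+\mu e^{-\mu\norm{x-x^\circ}^2}\bigr)^2.
\]
Assumptions~\ref{asm:cost} and~\ref{asm:smooth} hold for every $k$. Let $\Sigma\coloneqq\{tx^\circ:2\leq t\leq3\}$, and take $r>\max_\Sigma V_\infty$.

\begin{prp}\label{prp:kink}
Fix a sufficiently large $\mu$ and a degree $d$. There are $a,\tau_0>0$ with the following property. If $\tau\leq\tau_0$ and $W$ is a polynomial of degree at most $d$ on each square of the grid $\tau\mathbb Z^2$ that meets $\Sigma$, then $|W-V_\infty|\geq a\tau$ at some point within distance $\tau$ of $\Sigma$.
\end{prp}

\begin{proof}
The path from $(t,t)\in\Sigma$ through $(t,0)$ to the origin stays at distance at least one from $x^\circ$. Hence $V_\infty$ is bounded on $\Sigma$ independently of $\mu$. A trajectory from $\Sigma$ that stays on the diagonal has infinite cost or crosses the disk of radius $\mu^{-1/2}$ about $x^\circ$. Since $\ell\geq2\sqrt Q\norm{u}$, its cost is at least $2\sqrt\mu/e$ for $\mu\geq2$. Fix $\mu$ so that this exceeds $\max_\Sigma V_\infty$.

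Let $\xi=(1,-1)/\sqrt2$. By symmetry, a solution of \eqref{eq:ham} from $\Sigma$ with $\xi^\top p(0)=0$ stays on the diagonal. The initial costates of optimal trajectories from $\Sigma$ are bounded, and they satisfy $|\xi^\top p(0)|\geq a_0$ for some $a_0>0$. Otherwise, a limit of such trajectories would stay on the diagonal and, by Fatou's lemma, cost at most $\max_\Sigma V_\infty$. Applying \eqref{eq:semi} to an optimal trajectory and to its mirror image gives, for $x\in\Sigma$ and small $s>0$,
\[
2V_\infty(x)-V_\infty(x+s\xi)-V_\infty(x-s\xi)\geq2a_0s-Cs^2.
\]

Let $x\in\Sigma$ be the center of a square. Let $E$ be the largest value of $|W-V_\infty|$ on the segment $x+s\xi$, $|s|\leq\tau/2$. We may assume $E\leq\tau$. By \eqref{eq:semi}, $V_\infty$ is Lipschitz near $\Sigma$, so $|W-V_\infty(x)|\leq C\tau$ on the segment. Markov's inequality bounds the second derivative of $W$ along it by $C/\tau$. Hence
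\[
2a_0s-Cs^2\leq4E+Cs^2/\tau,
\]
and taking $s$ to be a small fixed multiple of $\tau$ gives $E\geq a\tau$.
\end{proof}

Suppose that the suboptimality bound of \cite{ms} applies to such a $W$ on a neighborhood of $\Sigma$ that contains these squares. Then \eqref{eq:sandwich} forces $c_e+c_\delta\geq a\tau$, so its factor is at least $1+a\tau$, however $W$ was computed. Near $\Sigma$, the iterates of Theorem~\ref{thm:samples} are of this form with $\tau$ proportional to $h$. For them, the earlier theorem certifies at best a loss of order $h$. After $O(\log(1/h))$ iterations, Theorem~\ref{thm:samples} gives $O(h^k)$ at every state of $\B$, including the kink, and $O(h^{2k-2})$ in the mean.

\section{Conclusion}

Stability of the sampled-data controller of continuous-time value iteration requires a residual bound only at the end points of its predictions. For the control-affine problems of Assumption~\ref{asm:smooth}, these points avoid the singularities of the optimal value function. Small errors at kinks then do not reach the closed loop, and small $C^1$ errors near the end points enter the mean cost quadratically. An almost nonexpansive fit turns these facts into guarantees of order $k$ and $2k-2$ from a stopping test at finitely many nodes. Explicit values for the constants, state and input constraints, and a way around the exponential growth of the number of nodes with the state dimension remain open.

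\end{document}
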